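# Smoothed knapsack followers have few Pareto points under all interdictions at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel programs whose binary follower has a fixed number $m$ of knapsack rows, and whose leader may change the right-hand sides and interdict any set of follower variables. The case $m=1$ is already $\Sigma_2^p$-complete. Suppose that all but one of the $m+1$ rows formed by the follower's objective and knapsack rows are perturbed independently, with densities at most $\phi$. We prove that the maximum number of Pareto points over all $2^n$ interdictions is polynomial in $n$ and $\phi$, in expectation and with high probability. Earlier smoothed bounds concern a feasible set chosen before the perturbation. As a consequence, a hierarchy of single-level mixed-integer programs becomes exact at polynomial size with high probability, although the perturbed problem remains NP-hard for polynomial $\phi$. The results extend to local constraints on blocks of bounded size. The Pareto bound fails for large blocks.

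## 1 Introduction

We study the following bilevel problem under the optimistic convention:

$$[\mathrm{BP}]\quad \eta^*=\max_{x\in\mathcal X,\,y}\ \alpha_1^Tx+\alpha_2^Ty\quad\text{s.t.}\quad y\in\arg\max_{\hat y}\{\beta^T\hat y:\ Ax+B\hat y\le d,\ \hat y\in F(x)\}.$$

The matrix $B$ has $m\ge1$ rows, called the knapsack rows. The $n\ge2$ binary follower variables are partitioned into blocks $J_1,\dots,J_b$ of size at most $\kappa$. With $O_j=\{0,1\}^{J_j}$, the remaining follower constraints are

$$F(x)=\prod_{j=1}^bF_j(x),\qquad F_j(x)=\{a\in O_j:\ C_jx+D_ja\le f_j\}.$$

The number of these local rows is unrestricted. The main case is $\kappa=1$, which contains the interdiction constraints $y_j\le1-x_j$. Let $V$ be the matrix with rows numbered $0,\dots,m$ obtained by placing $\beta^T$ above $-B$.

**Assumption 1.** *All data are integers. The set $\mathcal X$ is a mixed-integer linear set with explicit variable bounds. Only integer leader variables occur in the follower's constraints.*

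**Assumption 2.** *The blocks and one row of $V$ are fixed arbitrarily. The other $m$ rows form the matrix $\lfloor MU\rfloor$. Here $M$ is any positive integer, and $U\in[-1,1]^{m\times n}$ has independent entries with densities at most $\phi$, where $\phi\ge1$. All remaining data may be chosen after $U$ is drawn.*

Assumption 2 is the usual model of smoothed analysis for binary optimization [4, 15], with $M$ setting the precision. For $m=1$, it suffices to perturb only the profits or only the weights.

A *face* is a product $F=\prod_jF_j$ with $\emptyset\ne F_j\subseteq O_j$. Its *Pareto points* are the coordinatewise maximal elements of $\{Vy:y\in F\}$. Let $N^*$ be the largest number of Pareto points of any face. This maximum is taken after the perturbation is known.

**Theorem 1.** *Fix $\kappa$. Under Assumption 2, there is an explicit integer $N_0=(n\phi)^{O(m^3)}$ such that*

$$\Pr\big[N^*>4^{\kappa t}N_0\big]\le n^{-(t+1)}\qquad\text{for all integers }t\ge0.$$

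*In particular, for fixed $m$ and $\kappa$, every fixed moment of $N^*$ is polynomial in $n$ and $\phi$, independently of $M$.*

**Theorem 2.** *Fix $m$ and $\kappa$, and let Assumptions 1 and 2 hold.*

*(i) In time polynomial in the input size and $\phi$, one can construct a mixed-integer linear program whose feasible pairs $(x,y)$ are always bilevel feasible. With probability at least $1-1/n$, they are exactly the bilevel feasible pairs.*

*(ii) Given an oracle for mixed-integer linear programming, BP can be solved by an algorithm that is always correct and has expected running time polynomial in the input size and $\phi$.*

Our starting point is the $k$-optimality hierarchy [16], which requires that no change of at most $k$ variables improve the follower's solution. Each fixed level is a compact single-level program. That work gives upper bounds, tests them on knapsack interdiction, and obtains exact formulations when local optima are global, as for matroids. Knapsack interdiction [7] is $\Sigma_2^p$-complete [6], so an efficiently constructible exact formulation for all its instances would collapse the polynomial hierarchy. Theorem 2 shows that a small perturbation removes this obstruction. Membership in NP is known under structural assumptions that make the follower polynomially solvable, such as total unimodularity; see [17]. Here the follower is NP-hard in the worst case.

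The closest results bound the smoothed number of Pareto points of one feasible set. Beier and Vöcking [4] proved a polynomial bound for knapsack, which was sharpened and extended to arbitrary binary feasible sets in [3]. Röglin and Teng [15], Moitra and O'Donnell [11], and Brunsch and Röglin [5] treated any fixed number of perturbed rows, and [5, 15] also bound fixed moments. These results suffice if the leader changes only $d-Ax$, since one Pareto set then serves every $x$. They do not survive a union bound over $2^n$ interdictions. In fact, the uniform statement is false for the general feasible sets that they cover (Proposition 4). We know of no earlier polynomial bound that holds for all interdictions simultaneously. Our exponent is much larger than theirs, and we make no claim of practical efficiency.

The following statements complement the two theorems.

- Perturbed knapsack interdiction remains NP-hard under randomized reductions when $\phi$ is polynomial in the input size. Thus the perturbation removes one level of the polynomial hierarchy and leaves the other (Proposition 2).
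- The $k$-optimality hierarchy cannot replace our formulation. With two distinct weights and uniformly random profits, it can admit nonoptimal reactions up to level $\Omega(\sqrt n)$ (Proposition 3).
- With blocks of size $\Theta(\sqrt n)$ and sufficient precision, the leader can cancel the perturbation and create $2^{\Omega(\sqrt n)}$ Pareto points (Proposition 4).

**Notation.** Let $[n]=\{1,\dots,n\}$. For a set $I$ of blocks, put $O_I=\prod_{j\in I}O_j$ and let $y_I$ be the restriction of $y$ to these blocks. We write $y_j$ for $y_{\{j\}}$. Partial vectors are padded with zeros when multiplied by a matrix. Entropy $H$ and mutual information $\mathbb I$ use natural logarithms.

## 2 The hierarchy of lower bounds

In this section, we formulate a certificate of follower optimality and derive Theorem 2 from Theorem 1. For each $j$, the certificate lists $N$ points $z^{j,1},\dots,z^{j,N}\in\mathbb R^{m+1}$ that dominate all partial solutions on the first $j$ blocks. This follows the list algorithm of Nemhauser and Ullmann [13]. It can also be read as a relaxed decision diagram [1] that is chosen together with $x$; see [9] for other bilevel reformulations by decision diagrams.

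With binary variables $s,o,g$, the formulation is

$$
\begin{aligned}
[\mathrm{LB}_N]\quad\lambda_N=\max\ \ &\alpha_1^Tx+\alpha_2^Ty\\
\text{s.t.}\ \ &x\in\mathcal X,\quad y\in F(x),\quad Ax+By\le d,\quad z^{0,i}=0,\\
&\textstyle\sum_{t\in[N]}s_{j,a,i,t}+\sum_\ell o_{j,a,\ell}\ge1,&&(1)\\
&s_{j,a,i,t}=1\ \Rightarrow\ z^{j,t}\ge z^{j-1,i}+Va,&&(2)\\
&o_{j,a,\ell}=1\ \Rightarrow\ (C_jx+D_ja-f_j)_\ell\ge1,&&(3)\\
&\textstyle g_{i,0}+\sum_{r\in[m]}g_{i,r}\ge1,&&(4)\\
&g_{i,0}=1\ \Rightarrow\ z^{b,i}_0\le\beta^Ty,&&(5)\\
&g_{i,r}=1\ \Rightarrow\ (Ax-d)_r-z^{b,i}_r\ge1.&&(6)
\end{aligned}
$$

Here $j\in[b]$, $a\in O_j$, $i,t\in[N]$, $r\in[m]$, and $\ell$ ranges over the local rows of block $j$. We bound the coordinates of $z$ in absolute value by $n\max|V_{r,l}|$. All variables are then bounded, so the implications have big-M linearizations with coefficients of polynomial encoding length. For fixed $\kappa$, the size of $\mathrm{LB}_N$ is polynomial in $N$ and the input size. An infeasible program has value $-\infty$.

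**Proposition 1.** *Under Assumption 1, every pair $(x,y)$ feasible for $\mathrm{LB}_N$ is bilevel feasible, and the converse holds if $N\ge N^*$. Moreover, $\lambda_1\le\lambda_2\le\dots\le\lambda_{N^*}=\eta^*$.*

*Proof.* Consider a feasible solution of $\mathrm{LB}_N$. If $a\in F_j(x)$, then (3) forces all $o_{j,a,\ell}$ to be zero. By (1), (2) and induction on $j$, every $\hat y\in F(x)$ satisfies $V\hat y\le z^{b,i}$ for some $i$. If also $Ax+B\hat y\le d$, then (6) forces $g_{i,r}=0$ for all $r\in[m]$. Constraints (4) and (5) give $\beta^T\hat y\le\beta^Ty$.

Conversely, let $(x,y)$ be bilevel feasible and $N\ge N^*$. Take as $z^{j,1},\dots,z^{j,N}$ the Pareto points, with repetitions, of the face $F_1(x)\times\dots\times F_j(x)\times\{0\}$. Then (1)–(3) can be satisfied, because a violated row is violated by at least one. Each $z^{b,i}$ equals $V\hat y$ for some $\hat y\in F(x)$. This $\hat y$ violates a knapsack row or satisfies $\beta^T\hat y\le\beta^Ty$, so (4)–(6) can be satisfied too.

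Monotonicity follows by repeating a point in every list. ■

*Proof of Theorem 2, given Theorem 1.* Part (i) follows with $N=N_0$.

For (ii), the Pareto points of a face can be computed block by block, discarding dominated points after each block [13]. Every intermediate list is itself the Pareto set of a face. Hence the statement $N^*>N$, with $N$ in unary, is in NP: guess a face and accept as soon as a list has more than $N$ points. One oracle call therefore decides it.

Test $N=1,2,4,\dots$ until $N\ge N^*$, and then solve $\mathrm{LB}_N$. The answer is correct by Proposition 1. The running time is polynomial in $N^*$ and the input size, so the moment bounds of Theorem 1 apply. ■

## 3 The Pareto points of all faces

We prove Theorem 1 by comparing two entropy estimates. First, a distribution of large entropy on nearly Pareto optimal solutions must be far from a product distribution. Second, a face with many such solutions carries a distribution of large entropy with little information across every partition of the blocks. Conditioning this distribution on half of the blocks brings it close to a product distribution, which contradicts the first estimate.

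Throughout the section, let

$$q=2^\kappa,\qquad\Gamma=n(nq+1)^q,\qquad\Delta=260\,m\,n^3(6n\phi)^m\Gamma^2,$$

$$\delta=\frac1{\lceil16n^4\Delta^2\rceil},\qquad\xi=32n^2\Gamma^2(2\phi\delta)^m,\qquad c=\frac1{8(m+2)},\qquad N_0=\delta^{-32(m+2)^2}.$$

For fixed $\kappa$, we have $1/\delta=(n\phi)^{O(m)}$ and hence $N_0=(n\phi)^{O(m^3)}$.

### 3.1 Efficient solutions

Let $w$ be the unperturbed row of $V$ plus $2^{-n}(1,2,4,\dots,2^{n-1})$. Distinct binary vectors have distinct $w$-values. Also, $w^Ty'\ge w^Ty$ implies the same inequality for the unperturbed row.

We say that $y'$ *$\varepsilon$-beats* $y$ if $w^Ty'\ge w^Ty$ and $Uy'\ge Uy+\varepsilon\mathbf 1$. A member of a face $F$ is *$\varepsilon$-efficient* in $F$ if no member of $F$ $\varepsilon$-beats it. Part (i) of the next lemma is the exchange argument underlying $k$-optimality [16], applied to sets of any size.

**Lemma 1.** *Let $F$ be a face.*

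*(i) If $y$ is $\varepsilon$-efficient in $F$ and $y'\in F$, then $y'_I$ does not $\varepsilon$-beat $y_I$ for any set $I$ of blocks.*

*(ii) The number of Pareto points of $F$ is at most the larger of $\delta^{-2m}$ and the number of $(\delta/2)$-efficient members of $F$.*

*Proof.* (i) Otherwise, replacing $y_I$ by $y'_I$ gives a member of $F$ that $\varepsilon$-beats $y$.

(ii) Suppose $M\ge2n/\delta$. If $y'$ $(\delta/2)$-beats $y$, then each coordinate of $\lfloor MU\rfloor(y'-y)$ exceeds $M\delta/2-n\ge0$. Thus $Vy$ is not a Pareto point.

Suppose instead that $M<2n/\delta$. A Pareto point of $F$ is determined by its $m$ perturbed coordinates, so there are at most $(2nM+1)^m\le(4n^2/\delta+1)^m\le\delta^{-2m}$ of them. ■

### 3.2 A screening procedure

The leader can select items whose perturbations nearly cancel. We show that a greedy procedure controls these coincidences and, with high probability, rejects at most half of every initial part of every list. This is the only place where the randomness of $U$ is used.

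A *grid law* on $O_j$ is a distribution whose probabilities are proportional to integers in $[nq+1]$. All its probabilities are at least $1/(q(nq+1))\ge\delta$. A *list* is a sequence of distinct blocks, each equipped with a grid law. There are at most $\Gamma^s$ lists of length $s$. A *segment* is a nonempty consecutive part of a list.

For a list $I$, let $\pi$ denote the product of its laws on $O_I$. For distinct $y,y'\in O_I$, define

$$\sigma_I(y,y')=\pi\{z\in O_I:\ w^Tz\text{ lies between }w^Ty\text{ and }w^Ty',\text{ endpoints included}\}.$$

Call $y$ and $y'$ *close* if $\|U(y-y')\|_\infty\le\delta$. Put

$$\psi(I)=\sum\frac{\pi(y)\pi(y')}{\sigma_I(y,y')},$$

where the sum runs over ordered close pairs that differ on the last block of $I$.

To *screen* a list, scan it in order and maintain the list $K$ of accepted blocks. Accept the next block $j$ if $\psi(I)\le\xi$ for every segment $I$ of $(K,j)$ that ends in $j$. Otherwise reject it. Let $T$ be the maximum, over all lists, of the number of rejections minus the number of acceptances. The empty list shows that $T\ge0$.

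**Lemma 2.** *For every integer $t\ge1$, we have $\Pr[T\ge t]\le(4\Gamma)^{-t}$.*

*Proof.* Fix a list $I$ and $y\in O_I$. Enumerate the vectors $y'$ with $w^Ty'>w^Ty$ in increasing order of $w^Ty'$. The quantity $\sigma_I(y,y')$ starts from $\pi(y)$ and increases by $\pi(y')$ at each step. Therefore

$$\sum_{y':\,w^Ty'>w^Ty}\frac{\pi(y')}{\sigma_I(y,y')}\le\int_{\pi(y)}^1\frac{du}u=\ln\frac1{\pi(y)}.$$

It follows that

$$\sum_{y\ne y'}\frac{\pi(y)\pi(y')}{\sigma_I(y,y')}\le2H(\pi)\le2n.\tag{7}$$

Now fix a list to be screened, and condition on the columns of $U$ in the blocks before block $j$. This determines $K$. For a segment $I$ of $(K,j)$ ending in $j$, the terms of (7) do not depend on the columns of block $j$.

If $y_j\ne y'_j$, then some column in block $j$ has coefficient $\pm1$ in $U(y-y')$. So the pair is close with conditional probability at most $(2\phi\delta)^m$. By (7), the conditional expectation of $\psi(I)$ is at most $2n(2\phi\delta)^m$. There are at most $n$ segments to test. By Markov's inequality, the conditional probability of rejecting $j$ is at most

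$$2n^2(2\phi\delta)^m/\xi=(4\Gamma)^{-2}.$$

A fixed list of length $s$ thus has at least $(s+t)/2$ rejections with probability at most $2^s(4\Gamma)^{-(s+t)}$. Summing over all lists gives

$$\Pr[T\ge t]\le\sum_{s\ge1}(2\Gamma)^s(4\Gamma)^{-(s+t)}\le(4\Gamma)^{-t}.\qquad■$$

From now on, $U$ is fixed. The next proof counts collisions, as in the hashing analysis of random subset sums [8]. The denominator $\sigma_I$ lets the count handle the unperturbed row.

**Lemma 3.** *Let $I$ be a segment of the accepted list of some screening. Let $\mathcal A\subseteq O_I$ be a set in which no member $\delta$-beats another and every member satisfies $\pi(y)\le\delta^{m+1}$. Then $\pi(\mathcal A)\le\delta^{1/4}/(2n)$.*

*Proof.* We first bound the contribution of all close pairs. Let $I_t$ consist of the first $t$ blocks of $I$. Then $\psi(I_t)\le\xi$, because $I_t$ was tested when its last block was accepted.

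If the last difference of $y$ and $y'$ is at position $t$, write $y=(v,z)$ and $y'=(v',z)$ with $v,v'\in O_{I_t}$. The pair $y,y'$ is close exactly when $v,v'$ is close, and $\sigma_I(y,y')\ge\pi(z)\sigma_{I_t}(v,v')$. Summing over $z$ and $t$ gives

$$\sum_{y\ne y'\text{ close}}\frac{\pi(y)\pi(y')}{\sigma_I(y,y')}\le\sum_t\psi(I_t)\sum_z\pi(z)\le n\xi.\tag{8}$$

Next, partition $\mathcal A$ into classes according to the two labels

$$\operatorname{box}(y)=\lfloor Uy/\delta\rfloor,\qquad\operatorname{cell}(y)=\big\lfloor\pi\{z:w^Tz<w^Ty\}/\delta\big\rfloor.$$

Each box coordinate takes at most $W=2n/\delta+1\le3n/\delta$ values, and the cell takes at most $1/\delta$ values. The boxes lie on at most $mW^{m-1}$ lines of direction $\mathbf 1$.

Fix one such line. Index its boxes by their first coordinate $u$, and fix the parity of $u$. Suppose $y,y'\in\mathcal A$ lie in such boxes with $u<u'$. Then $u'\ge u+2$, so $Uy'\ge Uy+\delta\mathbf 1$. As $y'$ does not $\delta$-beat $y$, we get $w^Ty'<w^Ty$ and $\operatorname{cell}(y')\le\operatorname{cell}(y)$. Thus $u-\operatorname{cell}$ distinguishes the nonempty classes with this line and parity, and it takes at most $2W$ values. The total number $R$ of nonempty classes is therefore at most $4mW^m\le4m(3n/\delta)^m$.

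Two distinct members of one class are close and satisfy $\sigma_I(y,y')\le\delta+\delta^{m+1}\le2\delta$. Also, $\sum_{y\in\mathcal A}\pi(y)^2\le\delta^{m+1}$. The Cauchy–Schwarz inequality and (8) give

$$\pi(\mathcal A)^2\le R\sum_{\text{classes }\mathcal C}\pi(\mathcal C)^2\le4m(3n/\delta)^m\big(\delta^{m+1}+2\delta n\xi\big)\le\Delta\delta.$$

By the choice of $\delta$, we have $\Delta\delta\le\delta^{1/2}/(4n^2)$. ■

### 3.3 Efficient solutions are far from independent

**Lemma 4.** *Let $F$ be a face, and let $Y$ be any random vector supported on the $\delta$-efficient members of $F$. Then*

$$H(Y)\le(1-c)\sum_{j=1}^bH(Y_j)+cT\ln q+\ln(1/\delta).$$

*Proof.* Renumber the blocks so that $h_j=H(Y_j)$ is nonincreasing, and put $h_{b+1}=0$. Give block $j$ the grid law $\pi_j$ proportional to $\lfloor nq\Pr[Y_j=a]\rfloor+1$. These integers sum to at most $nq+q$, so $\pi_j(a)\ge\Pr[Y_j=a]/(1+1/n)$. Hence

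$$\mathbb E\ln\frac1{\pi_j(Y_j)}\le h_j+\frac1n.\tag{9}$$

Screen this list, and let $K$ be the accepted list. Let $e_s$ be the number of acceptances minus the number of rejections among the first $s$ blocks. Every initial part is itself a list, so $e_s\ge-T$. Summation by parts gives

$$\sum_{j\in K}h_j-\sum_{j\notin K}h_j=\sum_{s=1}^b(h_s-h_{s+1})e_s\ge-T\ln q.\tag{10}$$

For a set $I$ of blocks, let $\mathcal E_I$ be the set of restrictions to $I$ of the $\delta$-efficient members of $F$. By Lemma 1(i), no member of $\mathcal E_I$ $\delta$-beats another. We claim that

$$\sum_{y\in\mathcal E_K}\pi(y)^{1-2c}\le2\delta^{-1/4}.\tag{11}$$

To see this, read $y\in\mathcal E_K$ from left to right. Close the current segment $I$ as soon as $\pi(y_I)\le\delta^{m+1}$, and start a new one. This produces $r\ge0$ closed segments and a possibly empty remainder. Since grid probabilities are at least $\delta$, each of these $r+1$ parts has probability at least $\delta^{m+2}$. Thus $\pi(y)^{-2c}\le\delta^{-(r+1)/4}$.

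There are at most $n^r$ choices for the endpoints of the closed segments. For each choice, apply Lemma 3 to $\{z\in\mathcal E_I:\pi(z)\le\delta^{m+1}\}$ on every closed segment $I$. The segments are independent under $\pi$. So the members of $\mathcal E_K$ with $r$ closed segments have total $\pi$-mass at most $(\delta^{1/4}/2)^r$. They contribute at most $2^{-r}\delta^{-1/4}$ to the left side of (11), which proves the claim.

For every positive function $\gamma$ on $\mathcal E_K$, Jensen's inequality gives

$$H(Y_K)\le\mathbb E\ln\frac1{\gamma(Y_K)}+\ln\sum_{y\in\mathcal E_K}\gamma(y).$$

Taking $\gamma=\pi^{1-2c}$ and using (9) and (11), we obtain

$$H(Y)\le H(Y_K)+\sum_{j\notin K}h_j\le\sum_jh_j-2c\sum_{j\in K}h_j+1+\ln(2\delta^{-1/4}).$$

By (10), $2\sum_{j\in K}h_j\ge\sum_jh_j-T\ln q$. Finally, $1+\ln(2\delta^{-1/4})\le\ln(1/\delta)$. ■

### 3.4 Proof of Theorem 1

The uniform distribution on efficient solutions may have strong dependencies. To control them, we pass to a set described by a few linear conditions.

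**Lemma 5.** *Suppose that a face $F$ has $L\ge1$ members that are $(\delta/2)$-efficient. Then there is a set $Q$ of $\delta$-efficient members of $F$ with $|Q|\ge\delta^{2m}L$ such that a uniformly random $Y\in Q$ satisfies*

$$\mathbb I(Y_Z;Y_{[b]\setminus Z})\le(2m+1)\ln(1/\delta)\qquad\text{for all }Z\subseteq[b].$$

*Proof.* Put $\tau=\delta/(2n)$. For a partial vector $y_I$, define

$$G(y_I)=\sum_{j\in I}\lfloor Uy_j/\tau\rfloor\in\mathbb Z^m.$$

The function $G$ is additive over disjoint sets of blocks. It takes at most $(2n/\tau+1)^m\le\delta^{-2m}$ values. Choose a value $v$ attained by at least $\delta^{2m}L$ of the $(\delta/2)$-efficient members. Among these members, let $y^*$ have the least $w$-value. Define

$$Q=\{y\in F:\ G(y)=v,\ w^Ty\ge w^Ty^*\}.$$

Then $|Q|\ge\delta^{2m}L$. Every $y\in Q$ satisfies $\|U(y-y^*)\|_\infty\le n\tau=\delta/2$. A vector that $\delta$-beats $y$ would therefore $(\delta/2)$-beat $y^*$. Hence all members of $Q$ are $\delta$-efficient.

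Fix $Z$, write $\bar Z=[b]\setminus Z$, and condition on $G(Y_Z)=v'$. Let $a_1,a_2,\dots$ be the members of $\prod_{j\in Z}F_j$ with $G$-value $v'$. Let $a'_1,a'_2,\dots$ be the members of $\prod_{j\in\bar Z}F_j$ with $G$-value $v-v'$. Order both sequences by decreasing $w$-value. The conditional distribution of $(Y_Z,Y_{\bar Z})$ is uniform on the pairs indexed by

$$\mathcal D=\{(i,l):\ w^Ta_i+w^Ta'_l\ge w^Ty^*\}.$$

If $(i,l)\in\mathcal D$, then $[i]\times[l]\subseteq\mathcal D$. So row $i$ of $\mathcal D$ has length $\mu_i\ge l$, and column $l$ has length $\nu_l\ge i$. By Jensen's inequality, the conditional mutual information satisfies

$$\frac1{|\mathcal D|}\sum_{(i,l)\in\mathcal D}\ln\frac{|\mathcal D|}{\mu_i\nu_l}\le\ln\sum_{(i,l)\in\mathcal D}\frac1{\mu_i\nu_l}\le\ln\sum_{i,l\le2^n}\frac1{il}\le2\ln(n+1)\le\ln(1/\delta).$$

The result follows from

$$\mathbb I(Y_Z;Y_{\bar Z})\le H(G(Y_Z))+\mathbb I(Y_Z;Y_{\bar Z}\mid G(Y_Z)).\qquad■$$

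The last step uses random conditioning to reduce correlations. This idea comes from Montanari [12] and Raghavendra and Tan [14]; see Austin [2] for related decompositions into nearly product measures.

*Proof of Theorem 1.* Let $F$ be any face, and take $L$, $Q$ and $Y$ as in Lemma 5. Choose $Z\subseteq[b]$ uniformly at random, and put

$$h=\mathbb E_ZH(Y_Z)=\mathbb E_ZH(Y_{\bar Z}).$$

Subadditivity gives $\ln|Q|\le2h$. By Lemma 5,

$$\mathbb E_ZH(Y\mid Y_Z)\ge h-(2m+1)\ln(1/\delta).\tag{12}$$

For each $j$, the event $j\in Z$ has probability $1/2$ and is independent of $Z\setminus\{j\}$. Together with the chain rule, this gives

$$\mathbb E_Z\sum_{j\notin Z}H(Y_j\mid Y_Z)=\mathbb E_Z\sum_{j\in Z}H(Y_j\mid Y_{Z\setminus\{j\}})\le h.\tag{13}$$

Every conditional distribution of $Y$ given a value of $Y_Z$ is supported on $\delta$-efficient members of $F$. Apply Lemma 4 to each of them, and average over $Y_Z$ and $Z$. By (12) and (13),

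$$h-(2m+1)\ln(1/\delta)\le(1-c)h+cT\ln q+\ln(1/\delta).$$

Thus $h\le T\ln q+16(m+1)(m+2)\ln(1/\delta)$, and

$$L\le\delta^{-2m}e^{2h}\le q^{2T}N_0.$$

The same $T$ serves every face. Lemma 1(ii) therefore gives $N^*\le4^{\kappa T}N_0$, and Lemma 2 gives the stated tail bound.

For fixed $r\ge1$ and $n\ge2q^{2r}$, we obtain

$$\mathbb E(N^*)^r\le N_0^r\sum_{t\ge0}(q^{2r}/n)^t\le2N_0^r.$$

For the finitely many smaller $n$, use $N^*\le2^n$. ■

## 4 Case study: knapsack interdiction problem

The knapsack interdiction problem [6, 7] is

$$[\mathrm{DNeg}]\quad\min_{x\in\{0,1\}^n:\ (a^1)^Tx\le C_u}\ \ \max_{y\in\{0,1\}^n}\big\{\beta^Ty:\ (a^2)^Ty\le C_l,\ y\le\mathbf 1-x\big\},$$

with nonnegative integer data. It is the case $m=\kappa=1$, $\alpha_1=0$, $\alpha_2=-\beta$ of BP. Theorem 2 applies if either $\beta$ or $a^2$ is perturbed. It also applies if both are perturbed independently, by conditioning on one of them. We first show that the oracle in Theorem 2(ii) is needed.

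**Proposition 2.** *Suppose that an algorithm solves DNeg with probability at least $2/3$, in time polynomial in the input size and $\phi$, whenever the profits are perturbed as in Assumption 2. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* The decision version of DNeg is NP-complete when the data are encoded in unary [6]. Take such an instance with profits $p_j$ and value $v$, and let $P=1+\max_jp_j$.

Draw $U_j$ uniformly from $[p_j/P,(p_j+1/(2n))/P]$, so that $\phi=2nP$. Let $M=SP$, where $S$ is $2n$ times a power of two. Then $\beta_j=\lfloor MU_j\rfloor$ is easy to sample and lies in $[Sp_j,Sp_j+S/(2n)]$. The perturbed value lies in $[Sv,Sv+S/2]$, which determines $v$. ■

We next compare with the hierarchy of [16]. A feasible reaction is *$k$-optimal* if no feasible reaction within Hamming distance $k$ has larger profit.

**Proposition 3.** *Let $n$ be even and $s=\lfloor\sqrt{n/12}\rfloor\ge2$. Give half of the items weight $s-1$ and the others weight $s$, and let $C_l=s(s-1)$. Let $\beta=\lfloor MU\rfloor$, where $M\ge n$ and the entries of $U$ are independent and uniform on $[0,1]$. With probability at least $1-4/s$, some $x\in\{0,1\}^n$ admits a $(2s-2)$-optimal reaction that is not optimal.*

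*Proof.* Count the light items with $U_j\in[1-\frac2{3s},1-\frac1{3s})$ and the heavy items with $U_j\in[1-\frac1{3s},1]$. Each count is binomial with mean $n/(6s)\ge2s$. By Chebyshev's inequality, both are at least $s$ with probability at least $1-4/s$.

Let $x$ leave exactly $s$ such light items and $s-1$ such heavy items. The only feasible reaction with at least $s$ items consists of all remaining light items. Its profit exceeds $M(s-2/3)-s\ge M(s-1)$.

The remaining heavy items also form a feasible reaction. Its profit is at most $M(s-1)$, and it is best among reactions with at most $s-1$ items. The only better reaction is therefore at distance $2s-1$. ■

On these instances $\phi=1$, and $\mathrm{LB}_N$ is exact at polynomial size with high probability.

## 5 Case study: large blocks

Theorem 1 cannot allow two unperturbed rows. If $(1,2,\dots,2^{n-1})$ and its negative are both rows of $V$, then all $2^n$ solutions give distinct Pareto points. We now show that the block size must also be restricted.

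We use Lueker's theorem on random subset sums [10] in the following form. There is a constant $C$ such that, for $0<\varepsilon<1/2$ and at least $C\ln(1/\varepsilon)$ independent uniform numbers in $[-1,1]$, with probability at least $1-\varepsilon$ every point of $[-1/2,1/2]$ is within $\varepsilon$ of a subset sum.

**Proposition 4.** *There are instances satisfying Assumptions 1 and 2, with $m=\phi=1$, $\kappa=\Theta(\sqrt n)$, $M=2^{\Theta(\sqrt n)}$ and $O(n)$ local rows, for which some $F(x)$ has $2^{\Omega(\sqrt n)}$ Pareto points with probability $1-o(1)$.*

*Proof.* Take $b$ blocks, and let $\varepsilon=4^{-b}$ and $M=4^b$. Block $j$ has a switch variable of weight $2^j$ and three groups of $\lceil C\ln(1/\varepsilon)\rceil$ variables of weight zero. Thus $n=\Theta(b^2)$. The profits are $\lfloor MU\rfloor$, with the entries of $U$ uniform on $[-1,1]$.

Each variable of weight zero is required to equal the product of its switch and its own binary leader variable. Three local inequalities express this. For every $x$, each block has two options: zero, or the switch together with a subset chosen by the leader.

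Let $u_j$ be the entry of $U$ for switch $j$. With probability at least $1-3b\varepsilon$, each group of each block $j$ has a subset sum within $\varepsilon$ of $(2^{j-b-1}-u_j)/3$. Let the leader select these subsets. The nonzero option of block $j$ then has $U$-value within $3\varepsilon$ of $2^{j-b-1}$.

The $2^b$ members of $F(x)$ have distinct weights. For any two of them, the profit of the heavier exceeds that of the lighter by at least $M(2^{-b}-3b\varepsilon)-n$. This is positive for large $b$, so all $2^b$ members give Pareto points. ■

For each fixed $x$ in this example, the expected number of Pareto points before rounding is polynomial [3]. The exponential count arises because the leader chooses $x$ after seeing the perturbation. Theorem 1 shows that interdicting individual items gives the leader no such power. We do not know whether the same holds when the product $F(x)$ is replaced by the bases of a matroid, such as the spanning trees considered in [16].
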